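# FREE MULTIPLIERS IN CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In the classical method of Lagrange the multiplier of an equation may have either sign, whereas in the saddle-point theorem of Kuhn and Tucker [9] the multiplier of an inequality is non-negative. Uzawa [15] took an intermediate position. Let a concave function $f(x)$ be maximized subject to $x\geqq0$ and concave restrictions $g_k(x)\geqq0$, and let I index the restrictions which are binding at every feasible vector. In his modified saddle-point problem the multipliers belonging to I are free in sign. He proved that every optimum yields such a saddle-point, provided the restrictions in I are linear and no variable vanishes on the whole feasible set.

Under these hypotheses the freedom is never needed, for non-negative multipliers also exist (Rockafellar [12], Theorem 28.2). Later work on non-linear restrictions has either kept the multipliers non-negative [6], [16], or confined $x$ to a smaller set determined by I [1], [4]. The multipliers of Borwein and Wolkowicz [4], in particular, have Uzawa's pattern of signs. It seems not to have been asked what his modification accomplishes by itself when the restrictions in I are not linear. A negative multiplier then puts a convex term into the Lagrangian form, and first-order conditions no longer decide the matter.

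We shall treat this question for continuously differentiable restrictions. We first replace linearity by conditions which are necessary and sufficient. We then consider the cone of linear objectives for which a given positive feasible vector belongs to a modified saddle-point. With non-negative multipliers this cone is always polyhedral. With free multipliers, and with auxiliary variables which do not enter the objective, the cones which occur are as follows.

| Concave restrictions | Convex cones which occur |
|---|---|
| degree at most 2 | exactly the spectrahedral shadows |
| degree at most 3 | more than these, but not all semialgebraic ones |
| degree at most 4, or any higher degree | exactly the semialgebraic ones |
| analytic, or continuously differentiable | exactly the $F_\sigma$ ones |

The hierarchy of degrees thus ends precisely at four. Helton and Nie [7] conjectured that every convex semialgebraic set is a projection of a section of the cone of non-negative quadratic forms, and Scheiderer [13] disproved this. We shall find along the way that the statement, for cones, becomes true with quartic forms in place of quadratic ones.

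## 2. The Modified Saddle-Point Problem

Let $X=\{x\in R^n;\ x\geqq0\}$. Throughout, $g_1,\dots,g_m$ are concave on $X$ and continuously differentiable on $R^n$, and the feasible set

$$C=\{x\in X;\ g(x)\geqq0\}$$

is not empty. Let I be the set of $k$ for which $g_k$ vanishes on $C$, and II the set of the remaining indices. We write $V$ for the linear span of the $g_k$, $k\in\mathrm I$, and $L$ for the affine hull of $C$.

A *modified saddle-point* is a saddle-point $(\bar x,\bar y)$ of $f(x)+y\cdot g(x)$ in which $x$ ranges over $X$ and $y$ is subject only to $y_{\rm II}\geqq0$. Equivalently, $\bar x\in C$, $\bar y_{\rm II}\geqq0$, and

$$\bar y\cdot g(\bar x)=0,\qquad f(x)+\bar y\cdot g(x)\leqq f(\bar x)\quad\text{for all }x\in X.\tag{1}$$

The vector $\bar x$ is then optimum. We call $g$ *regular* if, conversely, every optimum of every concave function $f$ on $X$ belongs to a modified saddle-point. Uzawa's theorem ([15], Theorem 3) says that $g$ is regular if $g_{\rm I}$ is linear and

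(2) *$C$ contains a positive vector.*

As an illustration, put $\xi=x-1$ and maximize $\xi$ subject to

$$-\xi^2\geqq0,\qquad \xi-\xi^2\geqq0 .$$

There are no non-negative multipliers, but $\bar y=(1,-1)$ satisfies (1). Now replace $-\xi^2$ in the first restriction by $-\xi^4$. The feasible set, the set I, and the gradients at the optimum are unchanged. Stationarity still requires $\bar y_2=-1$, and (1) becomes $\xi^2-\bar y_1\xi^4\leqq0$, which is impossible.

## 3. Uzawa's Theorem without Linearity

THEOREM 1. *The system $g$ is regular if, and only if, it satisfies* (2) *and the following two conditions:*

(3) $C=\{x\in L\cap X;\ g_{\rm II}(x)\geqq0\}$.

(4) *There is a constant $\kappa$ such that, for all finite families of vectors $x^j\in X$ and weights $\lambda_j\geqq0$ with sum one,*

$$\operatorname{dist}\Big(\sum_j\lambda_jx^j,\ L\Big)\leqq\kappa\,\Big|\sum_j\lambda_j\,g_{\rm I}(x^j)\Big| .$$

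PROOF. We first show that (4) is equivalent to

(5) *For every affine function $\ell$ vanishing on $L$ there is $v\in V$ with $\ell+v\leqq0$ on $X$.*

Apply (5) to $\pm\ell_i$, where the $\ell_i$ form a basis of the affine functions vanishing on $L$, and average over the $x^j$. This gives (4). Conversely, by (4) the convex hull of the points $(g_{\rm I}(x),\ell(x))$, $x\in X$, misses an open cone $\{(u,t);\ t>\kappa'|u|\}$. A linear function separating the two sets has a positive coefficient of $t$, and this gives (5).

Let $g$ be regular. If $x_i$ vanished on $C$, every feasible $\bar x$ would maximize $\sqrt{x_i}$. Increasing the $i$-th component of $\bar x$ by $t$ in (1), we would have $\sqrt t\leqq O(t)$, which is absurd. Hence (2) holds.

Let $o$ be in the relative interior of $C$, so that $g_{\rm II}(o)>0$. It maximizes every $\ell$ vanishing on $L$, and (1) at $o$ forces $\bar y_{\rm II}=0$. Hence (5) holds.

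Suppose that $z$ belongs to the right-hand side of (3) but not to $C$. The point $\bar x$ of $C$ nearest to $z$ maximizes $f(x)=(z-\bar x)\cdot x$. Let $\bar y$ satisfy (1), and differentiate at $\bar x$ in the direction $z-\bar x$. The derivative of $f$ is positive. That of $g_{\rm I}$ is zero, since the derivatives of $g_{\rm I}$ along $L$ vanish on $C$. That of $\bar y_{\rm II}\cdot g_{\rm II}$ is at least $\bar y_{\rm II}\cdot g_{\rm II}(z)\geqq0$, by concavity. This contradicts (1), so (3) holds.

Now assume (2), (3), and (5), and let $\bar x$ be an optimum of a concave $f$. Uzawa's theorem applies to the restrictions $g_{\rm II}\geqq0$, $\pm\ell_i\geqq0$, whose feasible set is $C$. It gives $\bar y_{\rm II}\geqq0$ and an affine $\ell$ vanishing on $L$ such that

$$\bar y_{\rm II}\cdot g_{\rm II}(\bar x)=0,\qquad f+\bar y_{\rm II}\cdot g_{\rm II}+\ell\leqq f(\bar x)\quad\text{on }X.$$

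By (5), applied to $-\ell$, some $v\in V$ satisfies $v\leqq\ell$ on $X$. Replacing $\ell$ by $v$, we obtain (1), q.e.d.

For quadratic restrictions, (4) is a condition on ranks.

COROLLARY. *Suppose that* (2) *holds and the $g_k$, $k\in\mathrm I$, are polynomials of degree at most two. Let $o$ be in the relative interior of $C$. Among the non-positive members of $V$, let $v^*$ have a Hessian of greatest rank, and let $N$ be the kernel of that Hessian. Then* (4) *holds if, and only if, the gradients at $o$ of those $v\in V$ whose Hessians annihilate $N$ span the orthogonal complement of $L-o$.*

PROOF. Since $o>0$, the inequality in (5) means that $\nabla v(o)=-\nabla\ell$ and that the Hessian of $v$ is negative semi-definite. If $v_+$ and $v_-$ serve for $\ell$ and $-\ell$, then $v_++v_-\leqq0$ everywhere. By the choice of $v^*$, the Hessian of this sum annihilates $N$, and hence so do the semi-definite Hessians of $v_+$ and $v_-$.

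Conversely, if the Hessian of $v$ annihilates $N$, then $v+\lambda v^*$ is concave for large $\lambda$ and has the same gradient at $o$ as $v$, q.e.d.

For example, let the restrictions describe balls whose boundaries pass through $o>0$, and let $o$ be the only feasible vector. Then $o$ is in the convex hull of the centers, so that $-|x-o|^2\in V$ and $N=\{0\}$. The system is regular exactly when the centers do not lie in a hyperplane. Non-negative multipliers suffice for all objectives only when $o$ is interior to their convex hull.

## 4. The Objectives Which Admit a Saddle-Point

When $g$ is not regular, we may ask which objectives are still served. For a positive feasible vector $\bar x$, let $\Gamma(g,\bar x)$ be the set of all $c$ such that $\bar x$ belongs to a modified saddle-point for $f(x)=c\cdot x$.

Convex cones are understood to contain the origin, but need not be closed. A convex cone $K\subset R^p$ will be said to be *realized* by a system $g$ in $n\geqq p$ variables if

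$$\Gamma(g,\bar x)=K\times\{0\}$$

for some positive feasible $\bar x$.

Let $B$ be the set of restrictions binding at $\bar x$. For $k\in B$, write

$$g_k(x)=-a_k\cdot(x-\bar x)-D_k(x),\qquad a_k=-\nabla g_k(\bar x).$$

Each $D_k$ is convex and non-negative on $X$, and vanishes with its gradient at $\bar x$. Since $\bar x$ is interior to $X$, (1) gives

$$\Gamma(g,\bar x)=\Big\{\sum_{k\in B}y_ka_k;\ \ y_k\geqq0\ (k\in B\cap\mathrm{II}),\ \ \sum_{k\in B}y_kD_k\geqq0\text{ on }X\Big\}.\tag{6}$$

If all multipliers were required to be non-negative, the last condition would hold automatically, and we would have the polyhedral cone generated by the $a_k$.

All our constructions will use the following lemma. Let $Q=\{z\in R^N;\ z_i\geqq-1\text{ for all }i\}$.

LEMMA 1. *Let $E$ be a finite-dimensional vector space and $\pi:E\to R^p$ a linear map. Let $D_w$, $w\in E$, be continuously differentiable functions on $R^N$ which depend linearly on $w$ and vanish with their gradients at $0$. Suppose that $D_{w^*}>0$ on $Q\setminus\{0\}$, and that $D_w$ is convex on $Q$ for all $w$ near $w^*$. Then*

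$$K=\pi\{w;\ D_w\geqq0\text{ on }Q\}$$

*is realized by a system with just one feasible vector. Its restrictions are one quadratic function and finitely many functions of the form $-D_w$ plus a linear function.*

PROOF. Choose $w_1=w^*,w_2,\dots,w_s$ near $w^*$ so as to span $E$. Let $\bar x=(1,\dots,1)\in R^{p+N}$, write $x-\bar x=(u,z)$, and put

$$g_0=-|u|^2,\qquad g_j=-\pi(w_j)\cdot u-D_{w_j}(z)\qquad(j=1,\dots,s).$$

The restriction $g_0\geqq0$ forces $u=0$, and then $g_1\geqq0$ forces $z=0$. Thus $\bar x$ is the only feasible vector, and II is empty. By (6), $\Gamma(g,\bar x)$ consists of the vectors $(\pi(w),0)$ for which $y_0|u|^2+D_w(z)\geqq0$ on $X$ with some $y_0$. This is $K\times\{0\}$, q.e.d.

## 5. Quadratic and Analytic Restrictions

A *spectrahedral shadow* is a linear image of a set $\{v;\ A_0+A(v)\succeq0\}$, where the symmetric matrix $A(v)$ is linear in $v$. The next theorem rests on the familiar connection between quadratic Lagrangian forms and matrix inequalities (Shor [14]).

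THEOREM 2. *A convex cone is realized by polynomials of degree at most two if, and only if, it is a spectrahedral shadow.*

PROOF. For such polynomials the $D_k$ are quadratic forms in $x-\bar x$. The last condition in (6) is then a linear matrix inequality, which proves necessity.

Conversely, let $K=\pi\{v;\ A_0+A(v)\succeq0\}$. Then $K$ is also the image, under $(v,t)\mapsto\pi(v)$, of the cone

$$\Sigma=\{(v,t);\ tA_0+A(v)\succeq0,\ t\geqq0\}.$$

Indeed, there is $(v^0,1)\in\Sigma$ with $\pi(v^0)=0$, and adding it to a point with $t=0$ does not change the image.

Write $\Sigma=\{w;\ \hat A(w)\succeq0\}$, with $t$ as a diagonal block. Let $E$ be the span of $\Sigma$, and let $w^*$ be in the relative interior of $\Sigma$. Then $\hat A(w^*)\neq0$, and every $\hat A(w)$, $w\in E$, annihilates the kernel of $\hat A(w^*)$. After restricting the matrices to the orthogonal complement of that kernel, we may suppose $\hat A(w^*)$ positive definite. Lemma 1 now applies with $D_w(z)=z\cdot\hat A(w)z$, q.e.d.

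To deal with general cones we first pass to closed ones.[^1]

LEMMA 2. *Let $K\subset R^p$ be a convex cone of type $F_\sigma$. There are a finite-dimensional space $E$, a linear map $\pi:E\to R^p$, a vector $w^*\in E$, and a non-empty compact convex set $S$ of linear functions on $E$ such that*

$$K=\pi\{w;\ s(w)\geqq0\text{ for all }s\in S\},\qquad s(w^*)=1\quad\text{for all }s\in S.\tag{7}$$

*If $K$ is semialgebraic, $S$ may be taken semialgebraic.*

PROOF. The set of unit vectors of $K$ is the projection of a closed set $Z$ of pairs $(c,v)$. In general, write it as a union of closed sets $F_1,F_2,\dots$ and take $Z=\bigcup F_j\times\{j\}$. In the semialgebraic case we obtain a semialgebraic $Z$ by replacing each strict inequality $q(c)>0$ in a description of the set by an equation $v^2q(c)=1$ in a new variable.

The set

$$T=\{0\}\cup\{c/|(c,v)|;\ (c,v)\in Z\}$$

is compact and generates $K$. The cone $\tilde K$ generated by $(\operatorname{conv}T)\times\{1\}$ is therefore closed and pointed, and projects onto $K$. Take for $E$ its span, for $w^*$ a point of its relative interior, and for $S$ the linear functions which are non-negative on $\tilde K$ and equal to one at $w^*$. The bipolar theorem gives (7), q.e.d.

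THEOREM 3. *Every realized cone is of type $F_\sigma$. Every convex cone of type $F_\sigma$ in $R^p$ is realized by analytic concave functions of $p+1$ variables.*

PROOF. By (6), $\Gamma(g,\bar x)$ is a linear image of a closed set, which proves the first statement.

For the second, use (7). Let $s_0,s_1,\dots$ be a sequence all of whose tails are dense in $S$. Take the step function equal to $s_j$ on $[j^2,(j+1)^2)$ and to $s_0$ on the negative axis, and convolve it with a Gaussian density. The result is an analytic curve $\gamma$ in $S$ with bounded first and second derivatives. Since $\gamma(j^2+j)-s_j\to0$, its values at positive arguments are dense in $S$. For real $z$, put

$$D_w(z)=z^2\,\gamma\big(\log(1+z^2)\big)(w).$$

Then $D_{w^*}=z^2$, and $|D_w''|$ is bounded by a constant times $|w|$. Hence $D_w$ is convex for $w$ near $w^*$. Moreover, $D_w\geqq0$ on $Q$ exactly when $s(w)\geqq0$ for all $s\in S$. The assertion follows from Lemma 1, q.e.d.

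## 6. Quartic Restrictions

For polynomial restrictions a dense curve is no longer available. We shall instead map a smooth algebraic set onto $S$ and penalize the distance from it.[^2]

LEMMA 3. *Every semialgebraic convex cone has the form*

$$K=\pi'\{\omega\in E';\ q_\omega\geqq0\text{ on }R^N\},$$

*where $E'$ is finite-dimensional, $\pi'$ is linear, the $q_\omega$ are quartic forms depending linearly on $\omega$, and one of the $q_\omega$ is the fourth power of the Euclidean norm.*

PROOF. Take $E,\pi,w^*,S$ as in Lemma 2.

*(a) A smooth model of $S$.* By the finiteness theorem ([2], Theorem 2.7.2), $S$ is a finite union of sets $\{s;\ q_1(s)\geqq0,\dots,q_r(s)\geqq0\}$ with polynomial $q_i$. Each of these is the projection of the compact algebraic set given by the equations $q_i(s)=v_i^2$.

By Hironaka's theorem [8], an irreducible real algebraic set $W$ admits a proper regular map, from a non-singular real algebraic set, whose image contains all non-singular points of $W$. Passing to the graph, we may take this map to be a coordinate projection. We apply the theorem to the irreducible components of our sets, then to the components of their singular loci, and so on. The dimensions decrease, so the process ends. The disjoint union of the resulting sets is a compact algebraic set

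$$M=\{x\in R^d;\ h(x)=0\},$$

and there is a linear map $x\mapsto s_x$ carrying $M$ onto $S$.

We take the components of $h$ to generate the ideal of $M$. Then near each of its points $M$ is a manifold whose normal space is spanned by the rows of the Jacobian matrix $J(x)$ of $h$. This property is preserved when a product of two coordinates is adjoined as a new coordinate, together with its defining equation. We may therefore suppose that $h$ has degree at most two, so that $J$ is affine in $x$.

The rank of $J$ is locally constant on $M$. Hence its Moore-Penrose inverse $J^+$ is bounded on $M$.

*(b) A cubic map.* Introduce variables $z=(x,U,\Pi,\tau)$, where $U$ and $\Pi$ are matrices and $\tau$ is a scalar. Let $H(z)$ be the sum of the squares of all entries of

$$h(x),\qquad \Pi-UJ(x),\qquad(\Pi-1)J(x)^T,\qquad|z|^2-\rho^2 .\tag{8}$$

These entries have degree at most two. The zero set $Z$ of $H$ is compact. For large $\rho$ it projects onto $M$, as is seen by taking $U=J^+$ and $\Pi=J^+J$. We assert that

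$$\operatorname{dist}\big(x-Uh(x),\ M\big)=O(H(z))\qquad\text{in a neighborhood of }Z.\tag{9}$$

Let $x'$ be a point of $M$ nearest to $x$, and put $\nu=x-x'$. Since $\nu$ is normal to $M$ at $x'$, we have $\nu=J(x')^T\eta$ with $\eta=O(|\nu|)$, and also $|\nu|=O(|J(x')\nu|)$. From

$$h(x)=J(x')\nu+O(|\nu|^2)$$

it follows that $|\nu|=O(|h(x)|)=O(\sqrt H)$ near $Z$. Furthermore,

$$x-Uh(x)-x'=\big(1-UJ(x')\big)J(x')^T\eta+O(|\nu|^2).$$

The matrix multiplying $\eta$ differs by $O(|\nu|)$ from

$$\big(1-UJ(x)\big)J(x)^T=(1-\Pi)J(x)^T+\big(\Pi-UJ(x)\big)J(x)^T,$$

which is $O(\sqrt H)$ by (8). This proves (9).

*(c) The forms.* For $w\in E$, put

$$P_w(z)=s_{x-Uh(x)}(w).$$

This polynomial has degree at most three and equals $s_x(w)$ on $Z$. Using a new variable $z_0$, homogenize $P_w$ and $H$ to quartic forms $\hat P_w$ and $\hat H$. For $\omega=(w,\lambda,t)\in E\times R\times R$, define

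$$q_\omega=\hat P_w+\lambda\hat H+t\,(z_0^2+|z|^2)^2,\qquad \bar w=w+t(1+\rho^2)^2w^*,\qquad \pi'(\omega)=\pi(\bar w).$$

For $z_0=1$ and $z\in Z$ we have $q_\omega=s_x(\bar w)$. Thus $q_\omega\geqq0$ implies $s(\bar w)\geqq0$ for all $s\in S$, and so $\pi'(\omega)\in K$.

Conversely, let $s(w)\geqq0$ for all $s\in S$. By (9), $P_w$ is bounded below near $Z$ by a constant multiple of $-H$. Because of the last entry in (8), every zero of $\hat H$ on the unit sphere has $z_0\neq0$, and so corresponds to a point of $Z$. Hence $\hat P_w+\lambda\hat H\geqq0$ on a neighborhood of these zeros for large $\lambda$. On the rest of the sphere $\hat H$ is bounded away from zero. Thus $q_{(w,\lambda,0)}\geqq0$ everywhere for large $\lambda$, and $\pi'(w,\lambda,0)=\pi(w)$. By (7), every point of $K$ is obtained, q.e.d.

THEOREM 4. *For a convex cone $K$ the following are equivalent: $K$ is semialgebraic; $K$ is realized by polynomials; $K$ is realized by polynomials of degree at most four which are concave on the whole space.*

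PROOF. For polynomial restrictions the set (6) is semialgebraic, by the Tarski-Seidenberg theorem.

Conversely, take the forms of Lemma 3. The Hessian of $|z|^4$ is at least $4|z|^2$ times the identity, so all quartic forms near it are convex. A form is non-negative on $Q$ exactly when it is non-negative everywhere. Lemma 1 therefore applies with $D_\omega=q_\omega$, q.e.d.

## 7. Cubic Restrictions

Since concavity is required only on the orthant, restrictions of degree three are possible. They do more than quadratic ones and less than quartic ones.

THEOREM 5. (i) *The cone of copositive matrices of any order is realized by polynomials of degree at most three. For order at least five it is not realized by polynomials of degree at most two.*

(ii) *The cone of non-negative polynomials of degree at most six in three variables is realized by polynomials of degree at most four, but not by polynomials of degree at most three.*

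PROOF OF (i). For $\zeta\geqq0$ and a symmetric matrix $A$, put $\sigma=\sum\zeta_i$ and $T_A(\zeta)=\sigma\,(\zeta\cdot A\zeta)$. Let $e=(1,\dots,1)$ and $\zeta=e+z$. Define

$$D_{(A,\lambda)}(z)=T_A(\zeta)-T_A(e)-\nabla T_A(e)\cdot z+\lambda|z|^2,\qquad\pi(A,\lambda)=A.$$

If this function is non-negative on $Q$, its leading form $T_A$ is non-negative on the orthant, so that $A$ is copositive. Conversely, if $A$ is copositive, $D_{(A,0)}$ is bounded below on $Q$ by an affine function and is $O(|z|^2)$ near $0$. Then $D_{(A,\lambda)}\geqq0$ on $Q$ for large $\lambda$.

Let $A^*$ be the sum of $ee^T$ and the identity matrix. The second derivative of $T_{A^*}$ in a direction $\xi$ is

$$6\sigma(e\cdot\xi)^2+2\sigma|\xi|^2+4(e\cdot\xi)(\zeta\cdot\xi)\geqq\sigma|\xi|^2,$$

because $|\zeta\cdot\xi|\leqq\sigma|\xi|$. The Hessian of any $T_A$ is $O(|A|\sigma)$. Hence Lemma 1 applies with $w^*=(A^*,1)$.

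Bodirsky, Kummer, and Thom [3] proved that the copositive cone of order at least five is not a spectrahedral shadow. The second statement thus follows from Theorem 2, q.e.d.

For (ii) we adapt Scheiderer's method [13] of producing local sums of squares from a representation. Two lemmas are needed to make it apply to cubics.

LEMMA 4. *A polynomial of degree at most three which is non-negative near one of its zeros is, near that zero, a sum of squares of analytic functions.*

PROOF. Choose affine coordinates $(u,v)$ centered at the zero in which the quadratic part is $|u|^2$. The cubic part vanishes for $u=0$, being odd and non-negative there. Write its terms of first degree in $u$ as $u\cdot b(v)$, with $b$ quadratic. At $u=-b(v)/2$ the polynomial equals $-|b(v)|^2/4+O(|v|^5)$, so $b=0$. The polynomial is therefore $u\cdot A(u,v)u$, where $A$ is symmetric and affine and $A(0,0)$ is the identity. It equals $|A^{1/2}u|^2$, q.e.d.

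We shall use these standard facts on semialgebraic functions (see [2]). A choice from a semialgebraic family of non-empty sets can be made semialgebraically. A semialgebraic function on an open set is analytic on a dense open subset. A bounded semialgebraic function of $\varepsilon>0$ has a limit as $\varepsilon\to0$.

Finally, let $u(t,\varepsilon)\geqq0$ be semialgebraic. Then any non-empty open set of values of $t$ can be shrunk so that one of two cases occurs throughout. Either $u(t,\varepsilon)=0$ for each $t$ and all sufficiently small $\varepsilon$, or

$$u(t,\varepsilon)/\varepsilon^r\to a(t)\qquad(\varepsilon\to0)\tag{10}$$

with a fixed rational $r$ and a positive continuous function $a$. (For generic $t$, the Newton polygon of a polynomial equation for $u$ leaves only finitely many possible exponents.)

LEMMA 5. *Let $D_1,\dots,D_b$ be polynomials of degree at most three, convex and non-negative on $X$ and not all zero. Put $G=\sum D_k$, and let $S$ be the closure of*

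$$\{D(x)/G(x);\ x\in X,\ G(x)>0\}\subset R^b.$$

*Let $s(t)$ be a semialgebraic map from a non-empty open set into $S$. Then on some non-empty open semialgebraic subset*

$$y\cdot s(t)=\mu(t)\,q_y(\xi(t))\qquad\text{for all }y\in R^b.\tag{11}$$

*Here $\mu$ is positive and analytic, and $\xi$ is an analytic map into an open unit ball. The polynomial $q_y$ has degree at most three, and is non-negative on that ball whenever $y\cdot D\geqq0$ on $X$.*

PROOF. Choose $x(t,\varepsilon)\in X$ semialgebraically so that $G>0$ there and $D/G$ is within $\varepsilon$ of $s(t)$. Apply the alternative (10) to the coordinates of $x(t,\varepsilon)$ and to $G(x(t,\varepsilon))$. Fix a point $t^0$ of the resulting open set, and put

$$x^0=x(t^0,\varepsilon),\qquad\gamma=G(x^0),\qquad\delta=x(t,\varepsilon)-x^0 .$$

For each $t$ close enough to $t^0$, and all sufficiently small $\varepsilon$, we have

$$|\delta_j|\leqq x^0_j/(2n)\quad(j=1,\dots,n),\qquad G(x^0+\delta)\leqq2\gamma .$$

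By convexity, $0\leqq G(x^0+\tau\delta)\leqq2\gamma$ for $0\leqq\tau\leqq1$. As this is a polynomial of degree at most three in $\tau$, it is at most $\kappa\gamma$ for $|\tau|\leqq2n$, where $\kappa\geqq2$ depends only on $n$. Therefore $2n\delta$ belongs to

$$B_\varepsilon=\{\beta;\ |\beta_j|\leqq x_j^0\text{ for all }j,\ \ G(x^0\pm\beta)\leqq\kappa\gamma\}.$$

This set is compact, convex, and symmetric, and does not depend on $t$. Its dimension $l$ is constant for small $\varepsilon$. By John's theorem on ellipsoids, there is an injective linear map $A_\varepsilon$ on $R^l$ such that the image of the unit ball lies in $B_\varepsilon$, while $\sqrt n$ times that image contains $B_\varepsilon$. We choose $A_\varepsilon$ semialgebraically. Then $\delta=A_\varepsilon\xi(t,\varepsilon)$ with $|\xi(t,\varepsilon)|\leqq1/2$.

The polynomials

$$\xi\mapsto D_k(x^0+A_\varepsilon\xi)/\gamma$$

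take values in $[0,\kappa]$ on the unit ball. Their coefficients are thus bounded, and they converge to polynomials $q_k$ as $\varepsilon\to0$. Put $q_y=\sum y_kq_k$. Since $x^0+B_\varepsilon\subset X$, we have $q_y\geqq0$ on the ball whenever $y\cdot D\geqq0$ on $X$.

Also $\xi(t,\varepsilon)$ tends to a limit $\xi(t)$, and by (10), $\gamma/G(x(t,\varepsilon))$ tends to a positive limit $\mu(t)$. This gives (11). The functions $\xi$ and $\mu$ are semialgebraic, and hence analytic on a smaller open set, q.e.d.

PROOF OF (ii). The cone $K$ in question is semialgebraic, so Theorem 4 gives the first assertion. Suppose that $K$ is realized by polynomials of degree at most three.

We may remove the sign conditions from (6). For each $k\in B\cap\mathrm{II}$, add $(z_k-1)^2$ to $D_k$, where $z_k\geqq0$ is a new variable. The inequality $y\cdot D\geqq0$ on the enlarged orthant is then equivalent to the original inequality together with the sign conditions.

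Each $a_k$ lies in $K\times\{0\}$. Hence we have polynomials $c_y(t)$, $t\in R^3$, depending linearly on $y\in R^b$, such that

$$K=\{c_y;\ y\cdot D\geqq0\text{ on }X\}.$$

The $D_k$ are not all zero, since $K$ is not a subspace, and so they satisfy the hypotheses of Lemma 5.

The inequality $y\cdot D\geqq0$ holds on $X$ exactly when $y\cdot s\geqq0$ for all $s\in S$. For each $t$, the linear function $y\mapsto c_y(t)$ is non-negative on this cone. Since $S$ is a compact subset of the unit simplex, the convex cone it generates is closed. The bipolar theorem and Carathéodory's theorem therefore give

$$c_y(t)=\sum_{i=1}^b\lambda_i(t)\;y\cdot s_i(t)\qquad\text{for all }y,$$

with $\lambda_i(t)\geqq0$ and $s_i(t)\in S$, which we choose semialgebraically.

Apply Lemma 5 to $s_1,\dots,s_b$ in succession. Shrink the open set further so that each $\lambda_i$ is analytic and either positive or identically zero, and omit the zero terms. On a non-empty open set we obtain

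$$c_y(t)=\sum_i\lambda_i(t)\,\mu_i(t)\,q^i_y(\xi_i(t)).\tag{12}$$

Let $t^*$ be a point of this set. Motzkin's form [10],

$$F(t)=t_1^4t_2^2+t_1^2t_2^4+t_3^6-3t_1^2t_2^2t_3^2,$$

is non-negative but is not a sum of squares of polynomials. There is $y$ with $y\cdot D\geqq0$ on $X$ and $c_y(t)=F(t-t^*)$. For this $y$ all terms of (12) are non-negative, and so all vanish at $t^*$. By Lemma 4, $F(t-t^*)$ is then a sum of squares of functions analytic near $t^*$. Comparing the terms of lowest order, we find that $F$ is a sum of squares of cubic forms. This is a contradiction, q.e.d.

We have located the class of cones realized in degree three, but have not described it intrinsically. Nor does the proof of Theorem 4 give a useful bound on the number of auxiliary variables.

[^1]: Lemma 2 is elementary, and no novelty is claimed for it.

[^2]: The correction $x-Uh(x)$, together with the squared penalty, is the device of Fletcher's exact penalty function [5], here with the multiplier estimate treated as a variable. Representations of polynomial programs by completely positive tensors and their dual cones are given by Peña, Vera, and Zuluaga [11]. What is needed here is an exact representation in degree four, including the boundary points which belong to a cone that need not be closed.

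## REFERENCES

[1] A. Ben-Israel, A. Ben-Tal, and S. Zlobec, *Optimality in Nonlinear Programming: A Feasible Directions Approach*. New York: Wiley, 1981.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.

[3] M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral Shadows and Completely Positive Maps on Real Closed Fields," arXiv:2206.06312.

[4] J. M. Borwein and H. Wolkowicz, "Regularizing the Abstract Convex Program," *Journal of Mathematical Analysis and Applications*, 83 (1981), 495-530.

[5] R. Fletcher, "A Class of Methods for Nonlinear Programming with Termination and Convergence Properties," in J. Abadie (ed.), *Integer and Nonlinear Programming*. Amsterdam: North-Holland, 1970.

[6] F. J. Gould and J. W. Tolle, "A Necessary and Sufficient Qualification for Constrained Optimization," *SIAM Journal on Applied Mathematics*, 20 (1971), 164-72.

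[7] J. W. Helton and J. Nie, "Sufficient and Necessary Conditions for Semidefinite Representability of Convex Hulls and Sets," *SIAM Journal on Optimization*, 20 (2009), 759-91.

[8] H. Hironaka, "Resolution of Singularities of an Algebraic Variety over a Field of Characteristic Zero, I, II," *Annals of Mathematics*, 79 (1964), 109-326.

[9] H. W. Kuhn and A. W. Tucker, "Nonlinear Programming," in J. Neyman (ed.), *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*. Berkeley and Los Angeles: University of California Press, 1951, pp. 481-92.

[10] T. S. Motzkin, "The Arithmetic-Geometric Inequality," in O. Shisha (ed.), *Inequalities*. New York: Academic Press, 1967, pp. 205-24.

[11] J. Peña, J. C. Vera, and L. F. Zuluaga, "Completely Positive Reformulations for Polynomial Optimization," *Mathematical Programming*, 151 (2015), 405-31.

[12] R. T. Rockafellar, *Convex Analysis*. Princeton: Princeton University Press, 1970.

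[13] C. Scheiderer, "Spectrahedral Shadows," *SIAM Journal on Applied Algebra and Geometry*, 2 (2018), 26-44.

[14] N. Z. Shor, "Quadratic Optimization Problems," *Soviet Journal of Computer and Systems Sciences*, 25 (1987), 1-11.

[15] H. Uzawa, "The Kuhn-Tucker Theorem in Concave Programming," in K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford: Stanford University Press, 1958, pp. 32-37.

[16] H. Wolkowicz, "Geometry of Optimality Conditions and Constraint Qualifications: The Convex Case," *Mathematical Programming*, 19 (1980), 32-60.
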